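# Joint State Sensing and Communication over Multiple Access Channels Near Minimum Distortion: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite state-dependent multiple access channel (MAC) with output feedback is studied when the sensing distortion may exceed its minimum by a small amount $\delta$. We assume that neither state estimator needs the other transmitter's input, and that at minimum distortion the transmitters can signal jointly but not alone. The sum capacity is shown to be $(\lambda+o(1))\,\delta\log(1/\delta)$ with an explicit $\lambda$, under a graph condition that holds whenever one input alphabet has at most three symbols. On a channel with ternary inputs, the inner bound of Kobayashi, Hamad, Kramer and Caire and two later refinements reach only half of the capacity as $\delta\to0$. No channel in the class has a larger gap. The code that closes the gap is built from Ruzsa–Szemerédi graphs.

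## I. Introduction

Consider two transmitters that send independent messages over a state-dependent MAC and use the channel outputs as echoes for estimating the states. Kobayashi, Hamad, Kramer and Caire [1] introduced this problem. They derived an inner bound from Willems' scheme [2] and an outer bound from dependence balance [3]. For a binary erasure MAC, they observed numerically that their scheme is almost optimal at small distortion. We ask whether this can be proved, and how badly it can fail on other channels.

The inner bound has since been enlarged by Ahmadipour and Wigger [4] and by Liu, Li, Liu, Ong and Yener [5]. Like the Cover–Leung region [6], all three bounds use inputs that are independent given a common variable. This restriction is known to lose rate in general, already without sensing [7], [8]. Here we measure the loss.

Near minimum distortion, input pairs that harm sensing must be rare, and the position of one such pair is worth about $\log(1/\delta)$ bits. With conditionally independent inputs, the transmitters must split these bits. We show that on some channels a single position can tell *each* transmitter that many bits about the other's message. For output feedback, and under assumptions A1–A3 below, we obtain:

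- upper and lower bounds on the coefficient of $\delta\log(1/\delta)$ in the sum capacity, which agree if one input alphabet has at most three symbols;
- first-order optimality of the scheme of [1] for the example of [1], with state probability other than $0,\frac12,1$;
- a ternary channel whose capacity is asymptotically twice the bounds of [1], [4], [5], the largest factor possible in this class, and a $K$-user version with a factor $K$ over conditionally independent inputs.

Several tools are borrowed. The converse starts from the parallel-channel idea of Hekstra and Willems [3]. The graphs are those of Alon, Moitra and Sudakov [9], who applied them to a scheduling problem from [10]. Resolving the receiver's remaining uncertainty cooperatively goes back to Gaarder and Wolf [11]. The upper limit of two is elementary and parallels Thomas' Gaussian result [12].

Section II states the results. Sections III and IV prove the converse and achievability, and Section V treats the examples. Supporting proofs are in the appendices.

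## II. System Model and Main Results

We use the model of [1] with finite alphabets and output feedback $Z_1=Z_2=Y$. The states $S_i=(S_{1i},S_{2i})$ are i.i.d., and the channel $P_{Y|X_1X_2S}$ is memoryless. The messages $W_1,W_2$ are independent and uniform.

- Encoder $k$ sends $X_{ki}=\phi_{ki}(W_k,Y^{i-1})$.
- The decoder estimates both messages from $O^n$, where $O=(Y,S)$.
- Estimator $k$ reconstructs $S_k^n$ from $(X_k^n,Y^n)$ under a bounded distortion function $d_k$.

A tuple $(R_1,R_2,D_1,D_2)$ is achievable if, for every $\epsilon>0$, some code of rates $R_1,R_2$ has error probability at most $\epsilon$ and expected per-letter distortions at most $D_k+\epsilon$.

Write $x=(x_1,x_2)$, and let $Q_x$ be the law of $O$ given $X=x$. The idealized estimation costs of [1] are
$$c_k(x)=\min_{\psi}\ \mathbb E[d_k(S_k,\psi(Y))\mid X=x].$$
Define
$$D_{\min}=\min_x\frac{c_1(x)+c_2(x)}2,\qquad \Delta(x)=\frac{c_1(x)+c_2(x)}2-D_{\min}.$$
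Let $C(\delta)$ be the supremum of $R_1+R_2$ over achievable tuples with $(D_1+D_2)/2\le D_{\min}+\delta$. Call $x$ *free* if $\Delta(x)=0$ and *costly* otherwise. Our assumptions are as follows.

- **A1.** For each $k$, one estimator $\psi_k(x_k,y)$ attains $c_k(x)$ for all $x$.
- **A2.** Free pairs that agree in one coordinate have the same law $Q_x$.
- **A3.** Not all free pairs have the same law $Q_x$.

If A2 fails under A1, then already $C(0)>0$. Assumption A3 says that the transmitters can send a common message at minimum distortion.

Given $(X_i,Y_i)$, the state $S_i$ is independent of $(W_1,W_2,Y^n)$. Hence the distortion of estimator $k$ is at least $\frac1n\sum_i\mathbb E[c_k(X_i)]$, and under A1 this value is attained. The sensing requirement is therefore the joint input constraint
$$\frac1n\sum_{i=1}^n\mathbb E[\Delta(X_i)]\le\delta. \tag{1}$$

Let $\Gamma$ be the bipartite graph with sides $\mathcal X_1,\mathcal X_2$ whose edges are the free pairs, and let $[x_k]$ be the component containing $x_k$. By A2, all edges of $[x_k]$ have a common law $Q_{[x_k]}$. For costly $x$, define the *alarm probabilities*
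$$\pi_k(x)=Q_x\{o: Q_{[x_k]}(o)=0\},\qquad \pi(x)=\max_k\pi_k(x),$$
with $\pi_k(x)=0$ if $x_k$ is isolated in $\Gamma$.

A costly pair is *linked* if $[x_1]=[x_2]$. It is a *corner* if $x_1$ and $x_2$ are at distance three in $\Gamma$. For linked $x$, an *echo alarm* is a value of $Y$ that has probability zero under $Q_{[x_1]}$. Let $\pi_Y(x)\le\pi(x)$ be the probability of an echo alarm given $X=x$. With maxima over costly pairs, set
$$\lambda_0=\max_x\frac{\pi(x)}{\Delta(x)},$$
$$\lambda_-=\max_x\frac{\pi(x)+\pi_Y(x)\mathbf 1\{x\text{ is a corner}\}}{\Delta(x)},\qquad
\lambda_+=\max_x\frac{\pi(x)+\pi_Y(x)\mathbf 1\{x\text{ is linked}\}}{\Delta(x)}.$$

Logarithms are binary, $H_2$ is the binary entropy, and $L(\delta)=\delta\log(1/\delta)$. Asymptotic statements refer to $\delta\to0$ for a fixed channel.

**Theorem 1.** *Under A1–A3,*
$$C(\delta)\le\lambda_+L(\delta)+O(\delta\log\log(1/\delta)).$$

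**Theorem 2.** *Under A1–A3,*
$$C(\delta)\ge(\lambda_--o(1))L(\delta).$$

**Corollary 1.** *Under A1–A3, if every linked pair is a corner, then $C(\delta)=(\lambda_-+o(1))L(\delta)$. This condition holds whenever $\min_k|\mathcal X_k|\le3$.*

*Proof.* The condition gives $\lambda_-=\lambda_+$. By A2 and A3, at least two components contain edges. If $|\mathcal X_k|\le3$, each component thus has at most two symbols of $\mathcal X_k$, whereas a path of length five needs three. ∎

We next evaluate the earlier bounds under the same distortion constraint. Let $R_{\rm out}(\delta)$ and $R_{\rm in}(\delta)$ be the largest sum rates in [1, Theorem 1] and [1, Theorem 2], and let $R'_{\rm in}(\delta)$ be that in [5, Theorem 3]. The bound of [4] lies between $R_{\rm in}$ and $R'_{\rm in}$ by [5, Remark 2 and Theorem 4].

**Theorem 3.** *Under A1, we have $R_{\rm out}(\delta)\le2R_{\rm in}(\delta)$ for every $\delta\ge0$. Under A1–A3, both $R_{\rm in}(\delta)$ and $R'_{\rm in}(\delta)$ equal $\lambda_0L(\delta)+O(\delta)$.*

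The proof is in Appendix B.

**Remark 1.** If A1–A3 hold and one input alphabet is binary, the components of $\Gamma$ are stars and no pair is linked. Then $\lambda_+=\lambda_0$. A larger coefficient than that of [1] therefore requires at least three symbols at both inputs.

## III. Converse

This section proves Theorem 1. Sums over $x$ run over costly pairs. We use the inequality
$$t\log(1/t)\le t\log(1/\delta)+\delta,\qquad t\ge0, \tag{2}$$
and the following estimate, proved in Appendix A.

**Lemma 1.** *Let a finite channel satisfy A2 for the graph $\Gamma$. There is a constant $\kappa$ such that every input law $P$, with marginals $P_1,P_2$, satisfies*
$$I(X_1;O|X_2)+I(X_2;O|X_1)\le\sum_xP(x)\Big[\kappa+\sum_{k=1}^2\pi_k(x)\log\frac{P_k(x_k)}{P(x)}\Big].$$

Fix a code and let $P$ be its time-averaged input law. We omit the Fano term of the decoder and the slack in (1), both of which vanish with $\epsilon$. Thus $\sum_xP(x)\Delta(x)\le\delta$, and $P(x)=O(\delta)$ for each costly $x$.

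*a) Auxiliary output.* We generate an additional output $O'=(Y,S',J)$ in each channel use.

Suppose that $x$ is linked and $Q_{[x_1]}(Y,S)=0$, but $Y$ is not an echo alarm. Then let $S'$ be a fixed state with $Q_{[x_1]}(Y,S')>0$. In every other case let $S'=S$.

Using fresh randomness, let $J$ be the component $[X_1]$ with probability $\frac12$, and a uniformly chosen component otherwise.

The channel $Q'$ from $X$ to $O'$ satisfies A2 for $\Gamma$, and distinct components now have distinct laws. Since $J$ always has full support, it causes no alarms. Hence $Q'$ has alarm probabilities $\pi'_k(x)=\pi_Y(x)$ for linked $x$, and $\pi'_k(x)=\pi_k(x)$ for the other costly pairs.

The time-averaged probability of $S'\ne S$ is
$$\theta=\sum_{x\text{ linked}}P(x)(\pi(x)-\pi_Y(x))=O(\delta).$$
Put $\rho=\frac1nI(W_1W_2;O'^n)$. Fano's inequality, concavity and (2) give
$$R_1+R_2\le\rho+\tfrac1nH(S^n|S'^n)\le\rho+\theta\log(1/\delta)+O(\delta). \tag{3}$$

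*b) Dependence balance.* Let $\tau$ be a uniform time index, $T=(\tau,O'^{\tau-1})$ and $(X,O')=(X_\tau,O'_\tau)$. The messages are independent, so
$$n\rho\le I(W_1;O'^n|W_2)+I(W_2;O'^n|W_1).$$
Each $X_{ki}$ is a function of $(W_k,O'^{i-1})$. The chain rule and memorylessness therefore yield
$$\rho=I(X;O'|T)\le I(X_1;O'|X_2T)+I(X_2;O'|X_1T).$$
Let $P^t$ be the law of $X$ given $T=t$. Applying Lemma 1 to $Q'$ gives
$$\rho\le\sum_x\Phi(x)+O(\delta),\qquad \Phi(x)=\mathbb E\Big[P^T(x)\sum_k\pi_k'(x)\log\frac{P^T_k(x_k)}{P^T(x)}\Big]. \tag{4}$$
By $P_k^T\le1$, concavity and (2),
$$\Phi(x)\le(\pi_1'(x)+\pi_2'(x))P(x)\log(1/\delta)+2\delta. \tag{5}$$
In particular, $\rho=O(L(\delta))$. The coefficient $\pi_1'+\pi_2'$ equals $2\pi_Y(x)$ if $x$ is linked, and $\pi(x)$ if $x_1$ or $x_2$ is isolated.

*c) Pairs joining two components.* It remains to treat pairs $x$ whose symbols lie in distinct components that both contain edges. Let $\mu_t=\min_kP_k^t(x_k)$, and let $\beta_t$ be the $P^t$-probability of a costly pair. The free pairs containing $x_1$ have mass at least $\mu_t-\beta_t$, and so do those containing $x_2$. With $\bar Q_t$ the output law under $P^t$, we get
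$$I(X;O'|T=t)\ge(\mu_t-\beta_t)^+\big[D(Q'_{[x_1]}\|\bar Q_t)+D(Q'_{[x_2]}\|\bar Q_t)\big].$$
Since $Q'_{[x_1]}\ne Q'_{[x_2]}$, Pinsker's inequality and the triangle inequality bound the bracket below by a positive constant. Hence
$$\mathbb E[\mu_T]=O(\delta+\rho)=O(L(\delta)).$$
Bound the larger marginal in (4) by one and apply the log-sum inequality. Together with (2), this gives
$$\begin{aligned}\Phi(x)&\le\pi(x)P(x)\log\frac1{P(x)}+P(x)\log\frac{\mathbb E[\mu_T]}{P(x)}\\&\le\pi(x)P(x)\log(1/\delta)+O(\delta\log\log(1/\delta)).\end{aligned} \tag{6}$$

Combining (3)–(6), we obtain
$$R_1+R_2\le\sum_xP(x)\big[\pi(x)+\pi_Y(x)\mathbf 1\{x\text{ linked}\}\big]\log\frac1\delta+O\Big(\delta\log\log\frac1\delta\Big).$$
The bracket is at most $\lambda_+\Delta(x)$, which proves Theorem 1. ∎

## IV. Achievability

This section proves Theorem 2. The coefficient $\lambda_0$ is achievable by Theorem 3. It thus suffices to fix a corner $x$ with $\pi_Y=\pi_Y(x)>0$ and achieve $(\pi+\pi_Y)/\Delta(x)$, where $\pi=\pi(x)$.

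We use the following form of [9, Theorem 2.6]. Its short proof is recalled in Appendix C.

**Lemma 2.** *For every $\epsilon>0$ there is an integer $M\ge2$ with the following property. For each $d\ge1$ and $m=M^d$, there are a set $G\subseteq[1:m]^2$ of density at least $1-2e^{-2d/M^4}$ and $N\le m^{1+\epsilon}$ rectangles $A_j\times B_j$ such that*

1. *each pair in $G$ lies in exactly one rectangle;*
2. *$G\cap(A_j\times B_j)$ is a perfect matching between $A_j$ and $B_j$.*

*a) Codebook generation.* Since $x$ is a corner, there are symbols $x_1',x_2'$ such that $(x_1,x_2')$, $(x_1',x_2')$ and $(x_1',x_2)$ are free.

By A3, there are free pairs $f^0,f^1$ with different output laws. They form a binary-input channel of positive capacity. Fix a *cooperation code* over $\{f^0,f^1\}$ with $m$ codewords, length $\ell=O(d)$, and maximal error probability $o(1)$ as $d\to\infty$.

Transmission takes place in frames of $n_0\ge N+\ell$ slots. Each user has an outer codebook with i.i.d. uniform entries from $[1:m]$, one entry per frame.

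*b) Encoding.* Let $a$ and $b$ be the two users' entries for the current frame. The frame has three phases.

1. In slot $j=1,\dots,N$, encoder 1 sends $x_1$ if $a\in A_j$ and $x_1'$ otherwise. Encoder 2 sends $x_2$ if $b\in B_j$ and $x_2'$ otherwise. After the first echo alarm, they send $(x_1',x_2')$ for the rest of the phase.
2. If an echo alarm occurred in slot $j$, encoder 2 finds the partner $\hat a$ of $b$ in the $j$th matching. Encoder 1 sends its half of cooperation codeword $a$, and encoder 2 sends its half of codeword $\hat a$. If there was no echo alarm, they send $f^0$ for $\ell$ slots.
3. They send $f^0$ until the frame ends.

If $(a,b)\in G$, the costly pair $x$ is sent exactly once in the first phase. No other slot of that phase can raise an alarm, and an echo alarm gives $\hat a=a$. The remaining phases then use only free pairs.

*c) Decoding.* The frames are independent uses of a memoryless MAC without feedback, with inputs $a,b$ and output $O^{n_0}$. Joint typicality decoding achieves every sum rate below $I(a,b;O^{n_0})$ bits per frame [13, Ch. 4].

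To bound this quantity, define $E$ as follows.

- $E=2$ if $(a,b)\in G$, an echo alarm occurs, and the cooperation codeword is decoded correctly. The output then determines $j$ and $a$, and hence $b$.
- $E=1$ if $(a,b)\in G$ and the costly slot produces an output outside the support of $Q_{[x_1]}$ that is not an echo alarm. The output then determines $j$, leaving at most $m$ possible pairs.
- $E=0$ otherwise.

We have $\Pr(E=2)\to\pi_Y$ and $\Pr(E=1)\to\pi-\pi_Y$ as $d\to\infty$. Moreover,
$$H(a,b|O^{n_0})\le\log3+\Pr(E=1)\log m+2\Pr(E=0)\log m.$$
It follows that
$$I(a,b;O^{n_0})\ge(\pi+\pi_Y-o(1))\log m. \tag{7}$$

*d) State estimation and distortion.* Both transmitters use the estimators of A1. A frame with $(a,b)\in G$ has excess cost exactly $\Delta(x)$.

In any other frame, the stopping rule limits the expected number of costly slots in the first phase to $1/\pi_Y$. The second phase has at most $\ell=O(d)$ costly slots. Such frames have probability exponentially small in $d$, so the expected excess cost per frame is $\Delta(x)+o(1)$.

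Under the random codebook, the frame costs are i.i.d. and bounded. Any fixed overshoot of their mean has vanishing probability as the number of frames grows, and we count it as an error. Some deterministic codebook thus meets the error and cost requirements together.

*e) Choice of parameters.* Take $n_0=\lceil(1+\epsilon)\Delta(x)/\delta\rceil$, and let $d$ be the largest integer with $m^{1+\epsilon}+\ell\le n_0$. Then (1) holds for small $\delta$, and $\log m\sim\log(1/\delta)/(1+\epsilon)$. Dividing (7) by $n_0$ gives
$$C(\delta)\ge\frac{\pi+\pi_Y-o(1)}{(1+\epsilon)^2\Delta(x)}\,L(\delta).$$
Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

## V. Examples

### A. Binary Erasure MAC

The example of [1] is $Y=S_1X_1+S_2X_2$, with binary inputs, independent Bernoulli$(p)$ states and Hamming distortion. Put $\eta=\min\{p,1-p\}$.

**Corollary 2.** *For $0<p<1$ with $p\ne\frac12$, we have $D_{\min}=\eta/2$ and*
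$$C(\delta)\sim R_{\rm in}(\delta)\sim\frac{2p}{\eta(1-2\eta)}L(\delta),\qquad R_{\rm out}(\delta)\sim2C(\delta).$$

*Proof.* The costs are $c_1(0,x_2)=\eta$, $c_1(1,0)=0$ and $c_1(1,1)=\eta(1-\eta)$, and symmetrically for $c_2$. They are attained by guessing the likelier state when $x_k=0$ and $\mathbf 1\{y\ge1\}$ when $x_k=1$. The free pairs are $10$ and $01$, so A1–A3 hold and no pair is linked.

Both costly pairs have $\pi=p$. Their excess costs are $\Delta(00)=\eta/2$ and $\Delta(11)=\eta(1-2\eta)/2$. Theorems 1 and 3 give the claims for $C$ and $R_{\rm in}$.

In [1, Theorem 1], take $T$ constant, $P(11)=\beta=\delta/\Delta(11)$ and $P(10)=P(01)=(1-\beta)/2$. Each individual rate bound equals $pH(X_1|X_2)\sim pL(\beta)$, while the sum-rate bounds tend to $2p(1-p)>0$. The dependence balance constraint is equivalent to
$$I(X;Y)\le I(X_1;Y|X_2)+I(X_2;Y|X_1).$$
The output $Y$ is Bernoulli$(p)$ under both free pairs, and equals $2$ with probability $p^2$ under $11$. Each of the three terms is therefore $p^2L(\beta)+O(\beta)$, and the constraint holds for small $\beta$. Thus $R_{\rm out}(\delta)\ge(2-o(1))C(\delta)$, and Theorem 3 gives the matching upper bound. ∎

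**Remark 2.** The cost printed in [1, Sec. V] charges $\eta$ to the event $Y=1$ at $x=11$. Given $S_1+S_2=1$, however, $S_1$ is uniform, so the charge is $\frac12$. Corollary 2 uses this corrected value.

### B. A Ternary Channel

Let $X_k\in\{0,1,2\}$. Both transmitters estimate one uniform state bit $S$ under Hamming distortion, and
$$Y=\begin{cases}(S,0),&X\in\{00,01,10\},\\(S,1),&X=22,\\ \text{erasure},&\text{otherwise}.\end{cases} \tag{8}$$

**Corollary 3.** *For the channel (8), we have $D_{\min}=0$ and*
$$C(\delta)\sim R_{\rm out}(\delta)\sim4L(\delta),\qquad R_{\rm in}(\delta)\sim R'_{\rm in}(\delta)\sim2L(\delta).$$

*Proof.* The four unerased pairs are free, and A1–A3 hold. Every erased pair has $\Delta=\frac12$ and $\pi=1$. The only linked pair is the corner $11$, which has $\pi_Y=1$. Hence $\lambda_0=2$ and $\lambda_\pm=4$. Apply Theorems 1–3. ∎

### C. More Users and a Sharper Estimate

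Extend (8) to $K$ users with ternary inputs. A tuple is free if it lies in $\{0,1\}^K$ and is not all ones, or if it lies in $\{0,2\}^K$ and has an even number of twos. A free tuple produces $Y=(S,\{k:X_k=2\})$, and every other tuple is erased. For $K=2$ this is (8).

Distortion $\delta$ permits a fraction $\beta=2\delta$ of erasures. Let $C_K$ be the resulting sum capacity, and let $X_{-k}$ denote all inputs except $X_k$.

**Theorem 4.** *For fixed $K\ge2$ and $\beta\to0$,*
$$KL(\beta)-O(\beta\log\log(1/\beta))\le C_K\le KH_2(\beta),$$
*and the lower bound is achieved with zero error. In contrast, inputs that are independent given some $U$ and have erasure probability at most $\beta$ satisfy*
$$\sum_{k=1}^KI(X_k;Y|S\,U X_{-k})\le L(\beta)+O(\beta). \tag{9}$$

The proof in Appendix D uses a second code that does not rely on Lemma 2.

**Remark 3.** For $K=2$, the first phase of that code exchanges both messages over the binary multiplying two-way channel [14]. When the fraction of output ones is limited to $\beta\to0$, the sum capacity of that channel is thus asymptotically Shannon's outer bound, and twice his inner bound.

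Corollaries 2 and 3 show that either bound of [1] can be the tight one while the other is off by a factor of two. Two questions remain open: the coefficient of $L(\delta)$ when $\lambda_-<\lambda_+$, and whether the $\log\log$ term in Theorem 4 is necessary.

## References

[1] M. Kobayashi, H. Hamad, G. Kramer, and G. Caire, "Joint state sensing and communication over memoryless multiple access channels," arXiv:1902.03775, 2019.

[2] F. M. J. Willems, *Informationtheoretical Results for the Discrete Memoryless Multiple Access Channel*, Ph.D. thesis, KU Leuven, 1982.

[3] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] M. Ahmadipour and M. Wigger, "An information-theoretic approach to collaborative integrated sensing and communication for two-transmitter systems," arXiv:2304.01972, 2023.

[5] Y. Liu, M. Li, A. Liu, L. Ong, and A. Yener, "Fundamental limits of multiple-access integrated sensing and communication systems," arXiv:2205.05328, version of November 2023.

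[6] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[7] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[8] R. Venkataramanan and S. S. Pradhan, "A new achievable rate region for the multiple-access channel with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253, 2011.

[10] Y. Birk, N. Linial, and R. Meshulam, "On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[11] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

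[12] J. A. Thomas, "Feedback can at most double Gaussian multiple access channel capacity," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[14] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[15] M. Heidari, F. Shirani, and S. S. Pradhan, "On the necessity of structured codes for communications over MAC with feedback," arXiv:1702.05544, 2017.

## Appendix A: Proof of Lemma 1

Fix $x_1$ with $P_1(x_1)>0$. Let $g$ be the conditional probability of a costly pair given $X_1=x_1$, and put $\bar Q=\sum_{x_2}P(x_2|x_1)Q_x$. Then
$$I(X_2;O|X_1=x_1)=\sum_{x_2}P(x_2|x_1)D(Q_x\|\bar Q).$$
If $g>\frac12$, this is at most $2g\log|\mathcal O|$, where $\mathcal O$ is the output alphabet.

If $g\le\frac12$, then $x_1$ is not isolated and $\bar Q\ge(1-g)Q_{[x_1]}$. A free pair therefore has
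$$D(Q_x\|\bar Q)\le-\log(1-g)\le2g.$$
Let $q$ be the smallest positive transition probability of the channel. For a costly pair, the ratio $Q_x/\bar Q$ is at most $2/q$ on the support of $Q_{[x_1]}$, and at most $1/P(x_2|x_1)$ elsewhere. Hence
$$D(Q_x\|\bar Q)\le\log\frac2q+\pi_1(x)\log\frac{P_1(x_1)}{P(x)}.$$
Average over $x_1$, noting that the logarithms in the lemma are nonnegative, and add the symmetric bound for $I(X_1;O|X_2)$. ∎

## Appendix B: Proof of Theorem 3

*a) The factor of two.* Every point of the outer bound of [1] has an input law with $\mathbb E[\Delta(X)]\le\delta$ and
$$R_1+R_2\le I(X_1;O|X_2)+I(X_2;O|X_1).$$
Suppose the first term is the larger one. In [1, Theorem 2], keep this input law, set $U=X_2$, and take $V_1,V_2$ constant. The rate pair $(I(X_1;O|X_2),0)$ satisfies all rate constraints, and A1 gives the distortion constraint. Thus $R_{\rm out}\le2R_{\rm in}$.

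*b) Lower bound on $R_{\rm in}$.* Assume $\lambda_0>0$, and let $x$ attain it, say with $\pi=\pi_1(x)$. Choose $x_2'$ with $(x_1,x_2')$ free. Fix $X_1=x_1$, and let $X_2$ equal $x_2$ with probability $t=\delta/\Delta(x)$ and $x_2'$ otherwise. Take all auxiliary variables constant. Keeping only the alarm indicator at the receiver gives
$$R_{\rm in}(\delta)\ge H_2(t\pi)-tH_2(\pi)=\lambda_0L(\delta)+O(\delta).$$

*c) Upper bound on $R'_{\rm in}$.* In our model, [5, Theorem 3] uses $\mathbf U=(U,U_1,U_2)$ with the Markov chain $U_1X_1-U-U_2X_2$. It also uses descriptions $V=(V_1,V_2)$, called $V_{k,c}$ there, generated independently from $(\mathbf U,X_k,Y)$. After two nonpositive terms are dropped, its inequality (20b) reads
$$\begin{aligned}R_1+R_2\le{}&I(U_1;Y|UU_2X_2)+I(U_2;Y|UU_1X_1)+I(X;OV|\mathbf U)\\&-I(V_1;X_1|\mathbf UX_2Y)-I(V_2;X_2|\mathbf UX_1Y).\end{aligned} \tag{10}$$
The way $V$ is generated implies
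$$I(V_1;X_1|\mathbf UX_2Y)\ge I(V_1;X_1|\mathbf UX_2O)=I(V;X_1|\mathbf UX_2O),$$
and symmetrically. The last three terms of (10) thus sum to at most
$$\begin{aligned}&I(X;O|\mathbf U)+I(X_2;V|\mathbf UO)-I(X_2;V|\mathbf UX_1O)\\&\quad\le I(X;O|\mathbf U)+I(X_1;X_2|\mathbf UO)\\&\quad=I(X_1;O|X_2\mathbf U)+I(X_2;O|X_1\mathbf U),\end{aligned}$$
where the equality uses $I(X_1;X_2|\mathbf U)=0$. Replace $Y$ by $O$ in the first two terms of (10) and apply the chain rule. This gives
$$R_1+R_2\le I(X_1;O|X_2U)+I(X_2;O|X_1U). \tag{11}$$

All auxiliary variables are independent of $S$ given $(X,Y)$. The distortion constraints of [5] therefore imply $\mathbb E[\Delta(X)]\le\delta$.

Given $U$, the input law is a product. For a product law, the inner sum in Lemma 1 is at most $\pi(x)\log(1/P(x))$. Averaging over $U$ and using concavity and (2), we bound (11) by
$$\sum_{x\text{ costly}}P_X(x)\pi(x)\log(1/\delta)+O(\delta)\le\lambda_0L(\delta)+O(\delta).\qquad∎$$

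## Appendix C: Proof of Lemma 2

We follow [9, Sec. 2.1]. Choose $M$ with $M^\epsilon\ge576$, and identify $[1:m]$ with $[1:M]^d$. Let $\nu$ be the mean of $\|a-b\|^2$ for independent uniform $a,b$, and set
$$G=\{(a,b):\big|\|a-b\|^2-\nu\big|\le d\}.$$
Hoeffding's inequality gives the stated density.

View $G$ as a bipartite graph. For $z\in[1:2M]^d$, let $G_z$ be the subgraph induced by the vertices $v$ on both sides with $\big|\|2v-z\|^2-\nu\big|\le d$. Every $(a,b)\in G$ belongs to $G_{a+b}$. For $(a,b)\in G_z$, the parallelogram law gives
$$2\|a+b-z\|^2=\|2a-z\|^2+\|2b-z\|^2-2\|a-b\|^2\le4d.$$
At most $2^{2d}(\sum_{j\in\mathbb Z}2^{-j^2})^d\le12^d$ integer vectors have squared norm at most $2d$. So $G_z$ has maximum degree at most $12^d$.

Say that two edges $(a,b),(a',b')$ of $G_z$ conflict if $(a,b')$ or $(a',b)$ is an edge. Each edge conflicts with fewer than $2\cdot144^d$ others. Greedy coloring splits $G_z$ into at most $2\cdot144^d$ matchings, each induced in $G_z$ and hence in $G$.

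Altogether there are at most $2(288M)^d\le m^{1+\epsilon}$ matchings. Keep each edge in only one of them, which leaves the matchings induced. Take $A_j,B_j$ to be the endpoint sets of the $j$th matching. ∎

## Appendix D: Proof of Theorem 4

*a) Upper bounds.* Let $E$ indicate an erasure. An unerased tuple has an even number of twos, so $(S,X_{-k},E)$ determines $Y$. Hence
$$I(W_k;O^n|W_{-k})\le\sum_iH(E_i)\le nH_2(\beta)$$
for $\beta\le\frac12$, and Fano's inequality gives $C_K\le KH_2(\beta)$.

For a product law $P$ and an erased tuple $x$, we have $\Pr(E=1|x_{-k})\ge P_k(x_k)$. Since $H_2(t)\le t\log(e/t)$,
$$\sum_kI(X_k;Y|SX_{-k})=\sum_kH(E|X_{-k})\le\sum_{x\text{ erased}}P(x)\log\frac{e^K}{P(x)}.$$
After averaging over $U$, concavity bounds this by $\beta\log((3e)^K/\beta)$. This proves (9).

*b) Outline of the code.* Let $d$ be large. The message of user $k$ is a vector $w_k\in[0:2^d-1]^d$ of $d^2$ bits. The users first reveal $v=\sum_kw_k$ by repeatedly shrinking a ball that contains it, in the spirit of the successive refinement in [7]. They then use the known sum to satisfy the channel's parity constraint, an idea that also appears in [15].

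*c) Directions.* Put $\alpha=\cos(\pi/6)$. There is a set $\mathcal U$ of at most $2^dd^3$ unit vectors in $\mathbb R^d$ such that every unit vector has inner product at least $\alpha$ with one of them.

Indeed, projecting a spherical cap of angular radius $\vartheta\le\pi/2$ onto its base shows that its normalized measure is at least $\sin^{d-1}(\vartheta)/(2d)$. For $\vartheta=\pi/6-1/d$ this is $\Omega(2^{-d}/d)$. Take a net of angular radius $1/d$ with $e^{O(d\log d)}$ points. A given net point is missed by $2^dd^3$ independent random caps of radius $\vartheta$ with probability $e^{-\Omega(d^2)}$. The union bound proves the claim.

*d) A test with at most one erasure.* Suppose all terminals know $z$ and $r$ with $\|v-z\|\le r$. For $u\in\mathcal U$, put $\xi=\langle v-z,u\rangle/r\in[-1,1]$ and $g=Kd$. User $k$ computes
$$t_k=\lfloor g\langle w_k-z/K,u\rangle/r\rfloor.$$
The sum $t=\sum_kt_k$ lies in $(g\xi-K,g\xi]\subseteq(-2g,g]$. It is therefore determined by its residue modulo $3g$.

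Reserve one slot for every $K$-tuple of residues modulo $3g$ whose sum is congruent to an integer in $[g(\alpha-2/d),g]$. In that slot, user $k$ sends $1$ if $t_k$ has the $k$th residue, and $0$ otherwise.

The test takes at most $(3g)^K$ slots. It produces one erasure if $t\ge g(\alpha-2/d)$, and none otherwise. An erasure thus implies $\xi\ge\alpha-2/d$, and its absence implies $\xi<\alpha-1/d$.

*e) Shrinking the ball.* A round runs the tests for $u\in\mathcal U$ in a fixed order and stops at the first erasure.

If an erasure occurs at $u$, put $\alpha'=\alpha-2/d$. Then
$$\|v-z-r\alpha'u\|^2\le r^2(1-\alpha'^2)\le r^2\Big(\frac14+\frac4d\Big).$$
The terminals replace $z$ by $z+r\alpha'u$ and $r$ by $\sigma r$, where $\sigma=\frac12(1+8/d)$.

If no erasure occurs, the choice of $\mathcal U$ gives $\alpha\|v-z\|<r(\alpha-1/d)$. The terminals keep $z$ and replace $r$ by $(1-1/d)r$.

Start from $z=0$ and $r_0=K2^d\sqrt d$, and stop once $r<\frac12$. Then $v$ is the only integer point in the ball, so every terminal knows it. There are $O(d^2)$ rounds, and the number of erasures is at most
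$$e_d=1+\frac{\log(2r_0)}{\log(1/\sigma)}=d+O(\log d).$$

*f) Delivering the messages.* In each coordinate, process the bits starting from the least significant one. Once all users' lower bits are public, $v$ determines the modulo-two sum of their next bits. User $K$ adds this sum to its own bit modulo two, and every user sends twice its resulting bit. The input tuple is free, and the output reveals all $K$ bits to every terminal. This phase takes $d^2$ slots and causes no erasure.

*g) Rate.* For large $d$, the code delivers $Kd^2$ bits without error in at most $2^dd^{K+6}$ slots. Choose the largest $d$ with $2^dd^{K+6}\le1/\beta$, so that $d=\log(1/\beta)-O(\log\log(1/\beta))$. Pad with all-zero inputs to length $\lceil e_d/\beta\rceil$. The erasure fraction is at most $\beta$, and the sum rate is
$$\frac{Kd^2}{\lceil e_d/\beta\rceil}=K\beta\,(d-O(\log d))=KL(\beta)-O(\beta\log\log(1/\beta)).\qquad∎$$
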